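# The Iteration Complexity of Risk-Sensitive Policy Gradient: A β²/ε² Lower Bound and a Barrier at Accuracy β²

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive policy gradient methods maximize an exponential utility of the discounted return, with risk parameter $\beta$. Liu et al. (2024) state an $O(\epsilon^{-2})$ iteration bound for reaching an $\epsilon$-approximate first-order stationary point (FOSP), and suggest that a suitable $\beta$ beats the risk-neutral method. We determine, up to a logarithm, how far any deterministic first-order method can improve this rate on tabular Markov decision processes (MDPs). Risk-neutral problems take $O(\log(1/\epsilon))$ iterations. For $0<|\beta|\le1$, order $\beta^2/\epsilon^2$ iterations are necessary and nearly sufficient. For the reward-to-go direction of risk-sensitive REINFORCE, this rate holds down to accuracy of order $\beta^2$, and below that accuracy no iteration bound independent of the size of the MDP exists. The hard instances have episodes of two steps and at most three actions.

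## 1 Introduction

Policy gradient methods are a standard tool in reinforcement learning. When the spread of the return matters as well as its mean, the expected return is often replaced by an exponential utility. It is natural to ask what this does to the cost of optimization.

Liu, Gupta, Noorani and Tokekar (2024) study this for REINFORCE. They state that $O(\delta_0L_\beta/\epsilon^2)$ noiseless iterations suffice, where $\delta_0$ is the initial optimality gap and $L_\beta$ is the smoothness constant. They then argue for a speedup by writing $L_\beta$ as a multiple, smaller than one, of the risk-neutral constant.

Two points leave the comparison open. Their multiplier has the form $e^z/z$ with $z>0$, so it is always at least $e$. Also, their reward-to-go formula is not the gradient of their objective (Section 4). We therefore ask, for both the gradient and the reward-to-go direction: *how many iterations does the best possible method need?*

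| Reference | Direction | Accuracy | Iterations |
|---|---|---|---|
| Policy iteration (Howard 1960) | risk-neutral | all $\epsilon$ | $O(\log(1/\epsilon))$ |
| Liu et al. (2024), as stated | reward-to-go | all $\epsilon$ | $O(\epsilon^{-2})$ |
| Theorems 1 and 2 | exact gradient | $\epsilon\le\lvert\beta\rvert$ | $\tilde\Theta(\beta^2/\epsilon^2)$ |
| Theorems 1 and 2 | reward-to-go | $C\beta^2\le\epsilon\le\lvert\beta\rvert$ | $\tilde\Theta(\beta^2/\epsilon^2)$ |
| Theorem 3 | reward-to-go | $\epsilon<c\beta^2$ | unbounded |

**Table 1: Iterations needed to reach an $\epsilon$-FOSP.** The tilde hides a factor $\log(1/\epsilon)$. Liu et al. measure the gradient in parameter space. The other rows use the tabular measure (2).

Our contributions are as follows.

- We prove an $\Omega(\beta^2/\epsilon^2)$ lower bound for every deterministic first-order method. This separates risk-sensitive from risk-neutral optimization exponentially, for either sign of $\beta$.
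- We give a method that matches it up to a logarithm.
- We show that the accuracy attainable from the reward-to-go direction, in a number of iterations independent of the MDP, is exactly of order $\beta^2$.

## 2 Related Work

### Risk-Sensitive Reinforcement Learning

Discounted exponential utility is time-inconsistent (Jaquette 1976), and our instances are built on this fact. Dynamic programming applies if the policy may depend on time (Hau, Petrik and Ghavamzadeh 2023). Like Liu et al., we consider stationary policies. For recursively defined risk, policy gradient converges globally in the entropic case (Zhang, Hu and Li 2023), while coherent risks can have suboptimal stationary points (Huang et al. 2021).

The exact gradient is known to involve a tilted state distribution; see Granados and Pacheco (2026). The reward-to-go rule of Liu et al. is a variant of that of Noorani, Mavridis and Baras (2022), who restart the discount at each step. Nota and Thomas (2020) showed that a common risk-neutral update also fails to be a gradient.

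### Iteration Complexity and Lower Bounds

Carmon et al. (2020) proved an $\Omega(\epsilon^{-2})$ bound for general smooth functions. Paczolay et al. (2026) proved sample lower bounds for policy optimization with black-box reward and score feedback. Neither result applies to tabular MDPs with exact gradients, where policy iteration is fast. Li et al. (2021) proved a tabular lower bound for one particular algorithm. We know of no earlier polynomial lower bound against all deterministic first-order methods in our setting.

We borrow several ideas:

- The conservative update is from Kakade and Langford (2002).
- Resisting oracles and chain instances follow Nemirovski and Yudin (1983) and Carmon et al. (2020).
- Lemma 3 uses vertex rounding, as in Beck and Fiala (1981).
- Lemma 5 follows the plan by which Simon and Tomkowicz (2018) built a Bayesian game with no measurable approximate equilibrium. We replace their parity rule by recursive majority, whose noise sensitivity is well known (Mossel and O'Donnell 2003).

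## 3 Preliminaries

### Markov Decision Process

An MDP has finitely many states and actions, an initial distribution $\rho$, and a discount $\gamma\in(0,1)$. Each state–action pair determines the joint law of a reward in $[-1,1]$ and the next state. A *decision state* has at least two actions, and we assume $\rho>0$ on decision states. An episode *ends* by entering an absorbing state with zero reward.

Put $H=1/(1-\gamma)$. Throughout, $|\beta|\le1$ and $0<\epsilon\le1/2$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change between occurrences.

### Exponential Utility

Let $u_b(x)=(e^{bx}-1)/b$ and $u_0(x)=x$. For a stationary policy $\pi$, the objective is
$$J_\beta(\pi)=\mathbb E\,u_\beta(\mathcal R),\qquad \mathcal R=\sum_{t\ge0}\gamma^tr_t .$$
This differs from the objective of Liu et al. by a constant, and $J_0$ is the expected return. We write $V^\pi$ and $A$ for the risk-neutral value and advantage functions.

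## 4 Risk-Sensitive REINFORCE Algorithm

At time $t$ the effective risk parameter is $\beta\gamma^t$. Define
$$Q_t(s,a)=\mathbb E[u_{\beta\gamma^t}(\mathcal R)\mid s_0=s,a_0=a],\qquad A_t(s,a)=Q_t(s,a)-\sum_{a'}\pi(a'|s)Q_t(s,a').$$
With $\mathcal R_{<t}=\sum_{j<t}\gamma^jr_j$, define the occupancies
$$d_t(s)=\gamma^t\Pr(s_t=s),\qquad w_t(s)=\gamma^t\,\mathbb E\big[e^{\beta\mathcal R_{<t}}\mathbf 1\{s_t=s\}\big],\qquad d=\sum_td_t .$$

**Lemma 1.** *For policies $\pi,\pi'$, with $w'_t$ computed under $\pi'$ and $A_t$ under $\pi$,*
$$J_\beta(\pi')-J_\beta(\pi)=\sum_{t,s,a}w'_t(s)\,\pi'(a|s)\,A_t(s,a).$$

The *exact* and *reward-to-go* directions are
$$g^{\rm ex}(s,a)=\sum_tw_t(s)A_t(s,a),\qquad g^{\rm go}(s,a)=\sum_td_t(s)A_t(s,a).\tag{1}$$
By Lemma 1, $\nabla_\theta J_\beta=\sum_{s,a}g^{\rm ex}(s,a)\nabla_\theta\pi_\theta(a|s)$ for any differentiable parameterization. The update of Liu et al. is instead
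$$\sum_t\mathbb E\Big[\nabla_\theta\log\pi_\theta(a_t|s_t)\,\tfrac1\beta e^{\beta(\mathcal R-\mathcal R_{<t})}\Big]=\sum_{s,a}g^{\rm go}(s,a)\nabla_\theta\pi_\theta(a|s).$$
It omits the factor $e^{\beta\mathcal R_{<t}}$.

**Stationarity.** The softmax gradient is small near every deterministic policy, so an unrestricted method could make it small at once. We therefore measure stationarity on the set of policies itself. For either direction $g$, let
$$\Delta(s)=\max_a\frac{g(s,a)}{d(s)}\ge0,\qquad \mathcal G(\pi)^2=\sum_sd(s)\Delta(s)^2,\tag{2}$$
where $s$ ranges over decision states. An *$\epsilon$-FOSP* is a policy with $\mathcal G\le\epsilon$. The condition $\mathcal G^{\rm ex}=0$ is exactly first-order optimality.

**Methods.** In one iteration, a method queries a policy. It receives $J_\beta(\pi)$, together with $d(s)$ and $g(s,\cdot)$ at every decision state. It knows $\beta,\gamma,\epsilon,\rho$ and the state and action sets, and its computation is unrestricted. This covers any known parameterization, step-size rule or momentum scheme.

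Let $N^{\rm ex}(\beta,\epsilon)$ be the least $T$ such that some deterministic method using $g^{\rm ex}$ queries an $\epsilon$-FOSP within $T$ iterations on every MDP. Define $N^{\rm go}$ in the same way.

## 5 Iteration Complexity Comparison

All proofs are in the Appendix.

### Risk-Sensitive Iteration Complexity

**Theorem 1.** *We have*
$$N^{\rm ex}(\beta,\epsilon)\le C\log\frac1\epsilon+C\,\frac{\beta^2}{\epsilon^2}\log\Big(2+\frac{|\beta|}\epsilon\Big).$$
*The same bound holds for $N^{\rm go}$ when $\epsilon\ge C\beta^2$.*

The method alternates policy iteration, at states where the improvement is large, with a conservative update. The factor $\beta^2/\epsilon^2$ cannot be improved.

**Theorem 2.** *Let $\beta\ne0$. For every $T$ and every deterministic method, there is an MDP with $O(T^3)$ states on which $g^{\rm ex}=g^{\rm go}$ and each of the first $T$ queries has $\mathcal G\ge c|\beta|/\sqrt T$. Hence*
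$$N^{\rm ex}(\beta,\epsilon),\ N^{\rm go}(\beta,\epsilon)\ \ge\ c\,\beta^2/\epsilon^2 .$$

The proof also gives $\Omega(\delta_0L_\beta/\epsilon^2)$ for the usual Euclidean stationarity measure under the direct parameterization. This matches the form of the bound of Liu et al.

### The Limit of the Reward-to-Go Direction

The restriction $\epsilon\ge C\beta^2$ in Theorem 1 is also necessary, up to the constant.

**Theorem 3.** *Let $\beta\ne0$. Fix any $T$ and any deterministic method that uses $g^{\rm go}$.*

*(i) On some MDP, each of the first $T$ queries has $\mathcal G^{\rm go}\ge c\beta^2$. Hence $N^{\rm go}(\beta,\epsilon)=\infty$ for $\epsilon<c\beta^2$.*

*(ii) On some MDP, each of the first $T$ queries has $\mathcal G^{\rm ex}\ge c\beta^2$.*

Part (ii) reflects the bias of the direction. Part (i) says that a method cannot even find an approximate rest point of the biased direction. At scale $\beta^2$, the states can act as players in a general-sum game.

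Randomization does not help at finite precision. An oracle has *tolerance $\delta$* if it may misreport $J_\beta$ by $\delta$, and $d(s)$ and $g(s,a)$ by $\delta\,d(s)$.

**Corollary 1.** *For every $\delta>0$, the bounds on $\mathcal G$ in Theorems 2 and 3 hold with probability at least $0.99$ for randomized methods, on a suitable MDP with a suitable oracle of tolerance $\delta$. The MDP may be larger, but $c$ does not depend on $\delta$.*

### Relative Performance

At $\beta=0$, Theorem 1 gives $O(\log(1/\epsilon))$ iterations. For each fixed $\beta\ne0$, Theorem 2 gives $\Omega(\epsilon^{-2})$. This includes the whole window $(1-\gamma)/r_{\max}<|\beta|<e^{-1/2}$ proposed for acceleration by Liu et al. Exploration plays no part, since all our instances satisfy $\rho\le d\le2\rho$ at decision states under every policy.

The lower bounds also hold for deterministic rewards $r(s,a)$. Take the instance for parameters $(\gamma^2,\beta\gamma)$, and insert into each transition a one-action state that pays its reward. Under $(\gamma,\beta)$, this multiplies $J$ and $g$ by $\gamma$ and preserves $d$ at decision states.

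## 6 Conclusions

On tabular MDPs, the exponent in the $O(\epsilon^{-2})$ bound is optimal for every $0<|\beta|\le1$, although the risk-neutral problem has logarithmic complexity. The reward-to-go direction supports this rate down to accuracy of order $\beta^2$, and no uniform rate below it.

**Limitations and Future Work.** Theorems 1 and 2 differ by a logarithm, and the constants in Theorem 1 are exponential in $H$. The instance in Theorem 3(i) has size doubly exponential in $T$. Randomized methods with an infinitely precise oracle remain open. Our results are worst-case and do not exclude speedups on particular tasks.

# Appendix

## A Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\pi^{(t)}$ follow $\pi'$ for $t$ steps and $\pi$ afterwards. The identity
$$u_\beta(x+\gamma^tz)=u_\beta(x)+\gamma^te^{\beta x}u_{\beta\gamma^t}(z)$$
shows that $J_\beta(\pi^{(t+1)})-J_\beta(\pi^{(t)})$ is the $t$-th term of the sum. Now telescope. ∎

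**The method.** Let $v_t$ be the weights used in (1), either $w_t$ or $d_t$. Then $\bar A=g/\sum_tv_t$ is a convex combination of the $A_t$. Since $|\mathcal R|\le H$, we have
$$|u_{\beta\gamma^t}(\mathcal R)-\mathcal R|\le\tfrac12H^2e^H|\beta|,\qquad e^{-|\beta|H}d_t\le w_t\le e^{|\beta|H}d_t .$$
So any two of $A,A_t,\bar A$ differ by at most $b_0=2H^2e^H|\beta|$. Let $a(s)$ maximize $g(s,\cdot)$, and put $\bar A(s)=\bar A(s,a(s))$. Then $e^{-H}\Delta(s)\le\bar A(s)\le e^H\Delta(s)$.

The update $\mathrm{Step}(\tau,\alpha)$ replaces $\pi(\cdot|s)$ by $(1-\alpha)\pi(\cdot|s)+\alpha\mathbf 1_{a(s)}$ on the set $S_\tau=\{s:\Delta(s)\ge\tau\}$. Put $m(\tau)=\sum_{s\in S_\tau}d(s)$ and $\tau_0=\epsilon/(2\sqrt H)$. Each round consists of two updates, each using one query:

1. The greedy update is $\mathrm{Step}(e^Hb_0,1)$.
2. The conservative update is $\mathrm{Step}(\tau,\alpha)$. Here $\tau$ maximizes $\tau^2m(\tau)$ over $\tau\ge\tau_0$, and $\alpha=c_0\tau/\max(\tau,|\beta|)$ for a small constant $c_0$.

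Suppose that no query so far is an $\epsilon$-FOSP.

**The first rounds.** Let $\mathcal E=\|V^*-V^\pi\|_\infty$. At a state changed by the greedy update, $\bar A(s)\ge b_0$. There, $A(s,a(s))$ and all $A_t(s,a(s))$ are nonnegative, so $J_\beta$ does not decrease by Lemma 1.

At changed states, $A(s,a(s))\ge\max_aA(s,a)-2b_0$. At unchanged states, $\max_aA(s,a)\le C|\beta|$. Thus at every state
$$\sum_a\pi'(a|s)A(s,a)\ge\max\big\{0,\ \max_aA(s,a)-C|\beta|\big\}.$$
Policy improvement gives $V^{\pi'}\ge\mathcal TV^\pi-C|\beta|$, where $\mathcal T$ is the Bellman optimality operator. Hence $\mathcal E'\le\gamma\mathcal E+C|\beta|$.

The conservative update increases $\mathcal E$ by at most $Hb_0$, because $A(s,a(s))\ge-b_0$. So at all times after $k$ rounds, $\mathcal E\le2H\gamma^k+C|\beta|$.

We also have $\Delta\le e^H(\mathcal E+b_0)$ and $\sup J_\beta-J_\beta(\pi)\le\mathcal E+b_0$. After $C\log(1/\epsilon)$ rounds, both quantities are at most $\tau_0+C|\beta|$. But $\mathcal G>\epsilon$ forces $\max_s\Delta(s)>2\tau_0$, so $\tau_0\le C|\beta|$. This settles the case $\beta=0$. Otherwise, from then on,
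$$\max_s\Delta(s)\le C|\beta|,\qquad \sup J_\beta-J_\beta(\pi)\le C|\beta|.\tag{3}$$

**Gain of a conservative update.** Put $e_t(s)=A_t(s,a(s))-\bar A(s)$. Then $|e_t|\le b_0$ and $\sum_tv_te_t=0$. Lemma 1 gives
$$J_\beta(\pi')-J_\beta(\pi)=\alpha\sum_{s\in S_\tau}\Big[\bar A(s)\sum_tw'_t(s)+\sum_t\big(w'_t(s)-v_t(s)\big)e_t(s)\Big].$$
Couple the trajectories of $\pi$ and $\pi'$. They separate before time $t$ with probability at most $\alpha\sum_{j<t}\Pr_\pi(s_j\in S_\tau)$. Therefore
$$\sum_{t,s}|w'_t(s)-w_t(s)|\le2He^H\alpha\,m(\tau).$$
For small $c_0$, it follows that $\sum_{s\in S_\tau}\sum_tw'_t(s)\ge e^{-H}m(\tau)/2$.

Moreover $|w_t-v_t|\le\iota C|\beta|d_t$, where $\iota=0$ for $g^{\rm ex}$ and $\iota=1$ for $g^{\rm go}$. The gain is thus at least
$$\alpha\,m(\tau)\big[\tfrac12e^{-2H}\tau-C\alpha|\beta|-\iota C\beta^2\big].$$
We have $\alpha|\beta|\le c_0\tau$ and $\tau\ge\tau_0$. So the bracket is at least $c\tau$, provided $c_0$ is small and, when $\iota=1$, $\epsilon/\beta^2$ is large. By (3), $\alpha\ge c\tau/|\beta|$, and the gain is at least $c\tau^2m(\tau)/|\beta|$.

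Finally, the choice of $\tau$ gives
$$\epsilon^2<\mathcal G^2=\int_0^{C|\beta|}2\sigma\,m(\sigma)\,d\sigma\le\frac{\epsilon^2}4+2\tau^2m(\tau)\ln\frac{C|\beta|}{\tau_0}.$$
Each further round therefore gains at least $c\epsilon^2/\big(|\beta|\log(2+|\beta|/\epsilon)\big)$. Comparing with (3) proves Theorem 1. ∎

## B Proof of Theorem 2

We first find two payoffs whose ranking reverses after one time step.

**Lemma 2.** *There are random rewards $Z_+,Z_-$ in $[-1,1]$ and a number $\varphi\ge c|\beta|$ such that*
$$\mathbb Eu_\beta(\gamma Z_+)-\mathbb Eu_\beta(\gamma Z_-)=\varphi,\qquad \mathbb Eu_\beta(Z_+)-\mathbb Eu_\beta(Z_-)=-\varphi/3 .$$

*Proof.* Let $X$ be a fair random sign. Its certainty equivalent under $u_b$ is
$$\zeta(b)=b^{-1}\ln\cosh b=\int_0^1\tanh(bv)\,dv,$$
and $\zeta'\ge1/5$ on $[-1,1]$. So the numbers $\zeta_t=\zeta(\beta\gamma^t)$ satisfy $|\zeta_0-\zeta_1|\ge(1-\gamma)|\beta|/5$.

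For $t=0,1$, let $\psi_t(z)=\mathbb Eu_\beta(\gamma^tX)-u_\beta(\gamma^tz)$. This function vanishes at $\zeta_t$ and has derivative at most $-\gamma/e$ on $[-1,1]$. Hence $\psi_0+\psi_1/3$ has a zero $z$ between $\zeta_0$ and $\zeta_1$. At this zero,
$$\tfrac43|\psi_1|=|\psi_0|+|\psi_1|\ge(\gamma/e)|\zeta_0-\zeta_1|.$$
Take $Z_\pm$ to be $X$ and the constant $z$, in the order that makes $\varphi$ positive. ∎

The next lemma supplies the resisting oracle. Let $\Omega=\Lambda_1\times\dots\times\Lambda_T$ be finite. In round $k$, a player names vectors $x^k_1,\dots,x^k_n\in\mathbb R^D$. An adversary then announces distributions $\mu_i^k$ on $\Lambda_1\times\dots\times\Lambda_k$ whose marginals are the $\mu_i^{k-1}$. At the end, let $I$ be uniform on $[n]$ and draw $\omega$ from $\mu_I^T$.

**Lemma 3.** *The adversary can ensure that:*

*(a) $\omega$ is uniform on $\Omega$;*

*(b) $\mathbb E[x_I^k\mid\omega]=\mathbb E[x^k_I\mid\omega_{<k}]$ for every $k$;*

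*(c) all but $T(DT+1)|\Omega|$ of the $\mu_i^T$ are point masses.*

*Proof.* In round $k$, consider the extensions of $\mu^{k-1}$ that satisfy
$$\sum_i\mu_i^k(\nu)f_i=\frac1{|\Lambda_k|}\sum_i\mu_i^{k-1}(\nu_{<k})f_i$$
for every $\nu$, where $f$ is the constant $1$ or a coordinate of one of $x^1,\dots,x^k$. They form a polytope, which contains the uniform extension. Choose a vertex. These equations, over all rounds, give (a) and (b).

There is one marginal equation for each nonzero entry of $\mu^{k-1}$, and there are at most $(Dk+1)|\Omega|$ other equations. A vertex has no more nonzero entries than there are equations. We start with $n$ nonzero entries, so (c) follows. ∎

Call the indices excluded in (c) *exceptional*.

**The instance.** We may assume that $T$ is odd. There are blocks $1,\dots,T$, each with $n=36T(3T+1)$ states, and $\rho$ is uniform on these states. Each state $s$ has three actions and a distribution $\mu_s$ on them. Action $a$ *succeeds* with probability $\mu_s(a)$. Blocks $0$ and $T+1$ are single one-action states, with success probabilities $1$ and $1/3$.

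- In an even block, success pays $Z_+$ and failure pays $Z_-$. The episode then ends.
- In an odd block $j$, the reward is zero. Success leads to a uniform state of block $j-1$ or $j+1$, each block having probability $1/2$. Failure leads to block $T+1$.

No reward precedes a decision, so $g^{\rm ex}=g^{\rm go}$. Let $p_j$ be the average success probability in block $j$ under $\pi$, and put $z_j=p_j-1/3$. Thus $z_0=2/3$ and $z_{T+1}=0$.

At a state of an odd block $j$, success is worth $\varphi(z_{j-1}+z_{j+1})/2$ more than failure. A decision state of an even block $j$ is visited at time $0$ with probability $1/(nT)$, and at time $1$ with probability $(p_{j-1}+p_{j+1})/(2nT)$. By Lemma 2, both parities give
$$g(s,a)=\frac{\varphi}{2nT}(z_{j-1}+z_{j+1})\big(\mu_s(a)-\langle\mu_s,\pi(\cdot|s)\rangle\big).\tag{4}$$
Up to additive constants independent of $\mu$ and $\pi$,
$$TJ_\beta=-\frac\varphi3\sum_{j\text{ even}}z_j+\frac\varphi2\sum_{j\text{ odd}}p_j(z_{j-1}+z_{j+1})=\frac\varphi2\sum_{j=0}^{T-1}z_jz_{j+1}.\tag{5}$$

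**The oracle.** For each block $j$, run a copy of Lemma 3 with $\Lambda_j=\{1,2,3\}$ and all other factors trivial. The vectors $x_i^k$ are the action distributions of query $k$ in that block. This fixes the $\mu_s$ of block $j$ in round $j$.

By (a) and (b), query $k$ has $z_j=0$ for all $j\ge k$. By (4), (5) and the visit probabilities, its answer depends only on blocks $1,\dots,k$, which are already fixed. So all answers agree with the final MDP, and all $T$ queries have $z_T=0$.

**The residual.** Take a policy with $z_T<1/2$, and let $j$ be the first index with $z_j<1/2$. Then $z_{j-1}+z_{j+1}\ge1/6$ and $p_j<5/6$. By (c), the average of $\max_a\mu_s(a)$ over block $j$ is at least $11/12$. Hence (4) gives
$$\sum_{s\in\text{block }j}\max_ag(s,a)\ge\frac{\varphi}{144T}.\tag{6}$$
The block has total occupancy at most $2/T$. Cauchy–Schwarz gives $\mathcal G\ge\varphi/(144\sqrt{2T})$. ∎

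**The Euclidean form.** By (5), $J_\beta$ has range $\delta_0\le\varphi$ and smoothness $L_\beta\le\varphi/(nT)$ as a function of $\pi$. Let $\varrho$ be the Euclidean distance from $\nabla J_\beta$ to the normal cone of the set of policies at $\pi$. Changing one block moves $\pi$ by at most $\sqrt{2n}$, so (6) gives $\varrho\sqrt{2n}\ge\varphi/(144T)$. Therefore $\varrho^2\ge\delta_0L_\beta/(2\cdot144^2\,T)$.

## C Proof of Theorem 3

We first embed a game in the reward-to-go direction. Put $\lambda=|\beta|/100$ and $\kappa=\lambda\varphi/4\ge c\beta^2$.

**Lemma 4.** *Let $h\in[-1,1]^n$, and let $M\in\mathbb R^{n\times n}$ have absolute row and column sums at most $3$. There is an MDP with decision states $i$ and $i'$ for $i\in[n]$, actions $\pm1$, and $\rho$ uniform on these states, with the following property. Let $x_i,y_i$ be the mean actions at $i,i'$, and put $F=h+My$ and $F'=h+Mx$. Then*
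$$g^{\rm go}(i,a)=\frac\kappa nF_i\,(a-x_i),\qquad g^{\rm go}(i',a)=\frac\kappa nF'_i\,(a-y_i),$$
$$d(i)=\frac1{2n},\qquad d(i')=\frac{1+\gamma(1/3+\lambda F_i')}{2n},\qquad J_\beta=\mathrm{const}+\frac\kappa n\langle x,F\rangle .$$
*The constant depends only on $\beta$ and $\gamma$.*

*Proof.* At $j'$, action $\pm1$ pays $Z_\pm$ and ends the episode. Two one-action states $\oplus,\ominus$ pay $Z_+,Z_-$ and end it.

Choose a symmetric matrix $B$ with row sums $1/3$ and
$$B_{ij}\ge(|M_{ij}|+|M_{ji}|+1/n)/24 .$$
The right side has row sums at most $7/24$, so it suffices to increase its diagonal. Define
$$P(j'|i,a)=B_{ij}+\lambda(aM_{ji}+h_j/n),\qquad W(j'|i,a)=B_{ij}+\lambda aM_{ij}.$$
Complete both to probability distributions by placing mass on $\oplus,\ominus$, subject to
$$P(\oplus|i,a)=P(\ominus|i,a),\qquad W(\oplus|i,a)-W(\ominus|i,a)=\lambda ah_i .$$

Corresponding entries of $P$ and $W$ lie within a factor $1\pm24\lambda$ of a common value, either $B_{ij}$ or $1/3$. So $|\ln(W/P)|\le|\beta|$. From $(i,a)$, move according to $P$ and pay $\beta^{-1}\ln(W/P)\in[-1,1]$.

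The utility tilts $P$ into $W$. Hence
$$Q_0(i,a)=\mathrm{const}+\tfrac\varphi2\big((By)_i+\lambda aF_i\big),$$
which gives $g^{\rm go}(i,a)$. The occupancy follows $P$, so $j'$ is visited at time $1$ with probability $(1/3+\lambda F'_j)/(2n)$. By Lemma 2,
$$g^{\rm go}(j',a)=\frac1{2n}\Big[-\frac\varphi3+\Big(\frac13+\lambda F_j'\Big)\varphi\Big]\frac{a-y_j}2,$$
as claimed. In $2nJ_\beta$, episodes starting at primed states contribute $-\frac\varphi6\sum_jy_j$ plus a constant. This cancels $\frac\varphi2\sum_i(By)_i$ and leaves the stated formula. ∎

Next we give a game with no approximate equilibrium of finite depth. Label each node of the infinite rooted ternary tree independently and uniformly from
$$\{\pm1\}^3\times\{0,\tfrac1{2000},\dots,\tfrac{999}{2000}\}.$$
For a labeling $\omega$, let $(\sigma_1,\sigma_2,\sigma_3,h)$ be the root label, and let $\omega^1,\omega^2,\omega^3$ be the three subtrees. For functions $x,y$ of $\omega$, put
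$$\Phi y=h+\sum_{\ell=1}^3\sigma_\ell\,y(\omega^\ell),\qquad \Gamma(x,y)=\mathbb E\big[|\Phi y|-x\,\Phi y\big].$$

**Lemma 5.** *If $x,y$ take values in $[-1,1]$ and depend on finitely many levels, then $\Gamma(x,y)+\Gamma(y,x)>10^{-7}$.*

*Proof.* Suppose not. Set $\operatorname{sgn}0=1$ and $\xi=1/400$. Each estimate below also holds with $x$ and $y$ exchanged.

The integrand of $\Gamma(x,y)$ equals $|\Phi y|\,|\operatorname{sgn}\Phi y-x|$. Given everything but $h$, at most one value of $h$ makes $|\Phi y|<1/4000$. Therefore
$$\mathbb E|\operatorname{sgn}\Phi y-x|\le\tfrac2{1000}+4000\cdot10^{-7}\le\xi .$$
In particular, $\mathbb E(1-|x|)\le\xi$.

The polynomial $\mathrm{Maj}(a_1,a_2,a_3)=(a_1+a_2+a_3-a_1a_2a_3)/2$ computes the majority of three signs. On $[-1,1]^3$ it is bounded by $1$ in absolute value and is $1$-Lipschitz in each argument. Put
$$\Psi y=\mathrm{Maj}\big(\sigma_1y(\omega^1),\sigma_2y(\omega^2),\sigma_3y(\omega^3)\big),\qquad U=\sum_\ell\big(1-|y(\omega^\ell)|\big).$$
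If $U<1/2$, then $\Phi y$ differs from the odd integer $\sum_\ell\sigma_\ell\operatorname{sgn}y(\omega^\ell)$ by less than $1$. In that case $\operatorname{sgn}\Phi y=\Psi(\operatorname{sgn}y)$. So in all cases $|\operatorname{sgn}\Phi y-\Psi y|\le4U$, and
$$\mathbb E|x-\Psi y|\le13\xi .\tag{7}$$

Let $\mathbb E_k$ denote conditioning on the top $k$ levels, and let $q_k(x)=\mathbb E[(\mathbb E_kx)^2]$. Multilinearity and independence give $\mathbb E_{k+1}\Psi y=\Psi\,\mathbb E_ky$. The random signs make the four monomials of $\mathrm{Maj}$ orthogonal. With (7), this yields
$$q_{k+1}(x)\le\tfrac34q_k(y)+\tfrac14q_k(y)^3+26\xi .$$
Since $\mathbb E\Psi y=0$, we have $q_0(x)\le(13\xi)^2$. As $\frac38+\frac1{32}+26\xi<\frac12$, induction gives $q_k(x),q_k(y)\le1/2$ for all $k$. But for large $k$, $q_k(x)=\mathbb Ex^2\ge1-2\xi$, a contradiction. ∎

**Proof of (i).** Apply Lemma 3 with $\Lambda_k$ the set of labelings of level $k$, the root being level $1$. The player's vectors are the pairs $(x_i,y_i)$ of each query. Choose $n$ so that the exceptional fraction $\eta$ is at most $10^{-9}$.

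For $y\in\mathbb R^n$, let $\bar y(\nu)=\mathbb E[y_I\mid\omega_{<T}=\nu]$. This is a function of a tree with $T-1$ levels. Define the vector $h$ and the matrix $M$ by
$$(h+My)_i=\mathbb E[\Phi\bar y(\omega)\mid I=i].$$
Writing $p(j|\nu)=\Pr(I=j\mid\omega_{<T}=\nu)$, we have
$$M_{ij}=\sum_\ell\mathbb E[\sigma_\ell\,p(j|\omega^\ell)\mid I=i].$$
The absolute row sums are at most $3$. By (a), each $\omega^\ell$ has the law of $\omega_{<T}$, so $\sum_i|M_{ij}|\le n\sum_\ell\mathbb E\,p(j|\omega^\ell)=3$. Take the MDP of Lemma 4.

At query $k$, property (b) says that $\bar x$ and $\bar y$ depend only on the top $k-1$ levels and are determined by $\mu^{k-1}$. Then $\Phi\bar x$ and $\Phi\bar y$ depend only on the top $k$ levels. So $F$, $F'$ and the whole answer are determined by $\mu^k$. The adversary can therefore answer consistently with the final MDP.

Unless $I$ is exceptional, $F_I=\Phi\bar y(\omega)$. Also $|F_I|,|\Phi\bar y|\le7/2$ and $\mathbb E[x_I\mid\omega]=\bar x$. Hence every query satisfies
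$$\sum_i\max_ag^{\rm go}(i,a)=\kappa\,\mathbb E\big[|F_I|-x_IF_I\big]\ge\kappa\big(\Gamma(\bar x,\bar y)-7\eta\big).$$
The same holds at primed states with $\Gamma(\bar y,\bar x)$. Decision states have total occupancy at most $2$. Lemma 5 and Cauchy–Schwarz give
$$\mathcal G^{\rm go}\ge\kappa(10^{-7}-14\eta)/\sqrt2\ge c\beta^2 .\qquad∎$$

**Proof of (ii).** Take $n$ two-action states with success probabilities $\mu_s$. Each pays $Z_+$ on success and $Z_-$ on failure, and ends the episode. Add a one-action state that pays $1$. It then moves to a uniform decision state with probability $1/3$, and otherwise ends the episode. Give this state initial mass $1/2$, and spread the rest uniformly over the decision states.

By Lemma 2,
$$g^{\rm go}=0,\qquad g^{\rm ex}(s,a)=\frac{\varphi(e^\beta-1)}{6n}\big(\mu_s(a)-\langle\mu_s,\pi(\cdot|s)\rangle\big).$$
The occupancies are fixed, and $J_\beta$ depends only on the average success probability.

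Apply Lemma 3 with $\Lambda_T=\{1,2\}$ and all other factors trivial. Every query then has average success probability $1/2$, so all answers are known in advance. If at most a quarter of the states are exceptional, then for either sign of $\beta$,
$$\sum_s\max_ag^{\rm ex}(s,a)\ge\varphi|e^\beta-1|/24\ge c\beta^2 .$$
Cauchy–Schwarz finishes the proof. ∎

## D Proof of Corollary 1

In each use of Lemma 3, take $n$ divisible by $|\Omega|$. Assign the indices to elements of $\Omega$ uniformly at random, with $n/|\Omega|$ indices per element, and independently for different blocks. Then (a) holds and no index is exceptional. Answer query $k$ by the same formulas as before, using $\mathbb E[x_I^k\mid\omega_{<k}]$ in place of $\mathbb E[x_I^k\mid\omega]$.

Query $k$ depends only on the method's coins and the first $k-1$ coordinates of the assignments. Given these, the indices assigned to $\omega$ form a uniform subset of size $n/|\Omega|$ of those assigned the prefix $\omega_{<k}$. So each coordinate of the error in (b) has mean zero and variance at most $|\Omega|/n$. Fix $\eta>0$. For large $n$, Chebyshev's inequality and a union bound show that all these errors are at most $\eta$ with probability at least $0.99$.

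On this event, the formulas of Appendices B and C show that the answers have tolerance $C\eta$. The residual bound in Theorem 2 uses only $z_T<1/2$, which still holds. The bounds in Theorem 3 change by at most $C\eta$. Choose $\eta$ small compared with $\delta$ and $\beta^2$.

Whenever a simulated answer would violate the tolerance, let the oracle return the true answer instead. This changes nothing on the good event. Averaging over the assignments gives one fixed MDP with the stated probability. ∎
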